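# The price of positive definiteness in closed-form graphical model estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained Cholesky approach (CCA) estimates a concentration matrix with a given zero pattern by a fixed formula whose output is positive definite. It uses the sample covariances on a decomposable cover of the graph, which can be far larger than the graph itself. We determine, up to a logarithmic factor, how much of this cost any other closed-form estimator can avoid. Here a closed-form estimator is a rational function of $m$ arbitrary sample averages, and we require it to be Fisher consistent without distributional assumptions. First, on every graph $G$ with $p$ vertices, such an estimator can be positive semidefinite on all data only if $m\ge c(G)/(4000(1+\log p))$, where $c(G)$ is the number of covariances that CCA uses under the best vertex ordering. Second, without positivity, one more average than the number of parameters always suffices. Third, the logarithm can be removed for grids and bounded-degree expanders, and optimally ordered CCA is exactly optimal for complete multipartite graphs. Fourth, on graphs of bounded degree, the worst-case cost of computing a positive definite estimator of this class from the sample covariance matrix is $\Theta(p^2)$ arithmetic operations, against the known bound $O(p^3)$ for CCA. The lower bounds do not cover procedures that branch on the data or depend on it irrationally.

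## 1 Introduction

An undirected graphical model prescribes zeros in the inverse covariance matrix $\Omega$ of a random vector in $\mathbb R^p$. Once the graph $G=(V,E)$ has been chosen, most applications need an estimate of $\Omega$ that respects these zeros and is positive definite. The Gaussian maximum likelihood estimator (MLE) does both, using only $p+|E|$ entries of the sample covariance matrix $S$. For non-decomposable graphs it is computed by iteration, for instance by the iterative proportional fitting of Speed and Kiiveri (1986).

Khare, Rahman, Rajaratnam and Zhou (2024) proposed CCA as a non-iterative alternative. It fits a decomposable cover of $G$ and then corrects the Cholesky factor of the fit. The cover is the source of its cost: even at maximum degree three, every cover may have order $p^2$ edges. In their Remark 1, the authors ask whether decomposable covers are optimal, and compare them informally with two other classes of covers. We consider the question for all rational estimators, whether or not they use a cover, a likelihood, or even the entries of $S$.

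The closest earlier results are qualitative. Sturmfels and Uhler (2010, Theorem 4.3) show that the maximum likelihood degree is one, so that the MLE is rational, exactly for decomposable graphs. Metya (2026) computes this degree for graphs that are one edge away from decomposable. Grone et al. (1984) characterize decomposability through positive definite completions. None of these results says how many additional statistics a rational estimator needs. Lower bounds on fill-in, such as those of Hoffman, Martin and Rose (1973) and Agrawal, Klein and Ravi (1993), apply only to elimination. The covariance query bounds of Lugosi et al. (2021) concern the recovery of an unknown graph.

We prove that, on every graph, a rational estimator that is Fisher consistent and positive semidefinite needs as many sample averages as optimally ordered CCA, up to a factor $O(\log p)$. The number of averages is the number of running sums kept in one pass over the data. Each of the three requirements matters. Without consistency a constant will do, and without rationality the MLE uses $p+|E|$ averages. Without positivity, we show that $p+|E|+1$ averages suffice. We do not know whether the logarithmic factor is necessary.

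Section 2 fixes notation and defines the class of estimators. Section 3 states the results and works out examples. The remaining proofs are in the Supplemental Materials.

## 2 Preliminaries

### 2.1 Graphs and separators

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,p\}$. Edges and matrix positions are counted as unordered pairs. For $U\subseteq V$, let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$, and put $\overline U=U\cup\partial U$. Two sets *touch* if they intersect or are linked by an edge. A set is *connected* if it is nonempty and induces a connected subgraph. A set $Z$ *halves* a set $T$ if every component of $G-Z$ contains at most $|T|/2$ vertices of $T$.

### 2.2 The spaces $\mathbb S_G$ and $\mathbb P_G$

Let $\mathbb S$ be the space of real symmetric $p\times p$ matrices. The subspace $\mathbb S_G$ consists of those whose off-diagonal entries vanish outside $E$, and $\mathbb P_G$ is the set of positive definite matrices in $\mathbb S_G$. The observations $Y_1,\dots,Y_n$ come from a distribution with mean zero, and $S=n^{-1}\sum_i Y_iY_i^T$.

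### 2.3 Decomposable covers and CCA

A graph is *decomposable* if it has no chordless cycle of length at least four. For a vertex ordering $\sigma$, let $E^D_\sigma$ be the edge set of the filled graph obtained by eliminating the vertices in that order. Define
$$c(G)=p+\min_\sigma|E^D_\sigma| .$$
Equivalently, $c(G)-p$ is the least number of edges in a decomposable supergraph of $G$.

List the vertices as $v_1,\dots,v_p$ in *reverse* elimination order, and let $U_i$ be the component of $G-\{v_1,\dots,v_{i-1}\}$ containing $v_i$. Two vertices are adjacent in the filled graph exactly when they are linked by a path whose interior is eliminated before both (Rose, Tarjan and Lueker, 1976). Therefore
$$|E^D_\sigma|=\sum_{i=1}^p|\partial U_i|. \tag{1}$$

CCA uses the entries of $S$ on the diagonal and on $E^D_\sigma$. Write its output as $LDL^T$, with $L$ unit lower triangular and $D$ diagonal. Its first step obtains $L$ and $D$ from regression coefficients and residual variances. Its second step resets each fill-in entry to
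$$L_{ij}=-\sum_{k<j}L_{ik}D_{kk}L_{jk}/D_{jj}.$$
The output is thus rational in $S$. It lies in $\mathbb P_G$ whenever $S\succ0$, and it equals $S^{-1}$ whenever $S^{-1}\in\mathbb P_G$ (Khare et al., 2024, Lemma 1 and Supplemental Section B).

### 2.4 Closed-form estimators

Let $\mathcal D$ be the set of finitely supported distributions $\mu$ on $\mathbb R^p$ with mean zero and nonsingular covariance matrix $S(\mu)$. Write $\mu(\phi)$ for the expectation of $\phi$ under $\mu$.

**Definition 1** (Closed-form estimator). A *closed-form estimator with $m$ averages* has the form
$$F\Big(\frac1n\sum_{i=1}^n\phi(Y_i)\Big),\qquad F=P/Q .$$
Here $\phi:\mathbb R^p\to\mathbb R^m$ is any function, $P:\mathbb R^m\to\mathbb S$ and $Q:\mathbb R^m\to\mathbb R$ are polynomial, and none of them depends on $n$. The estimator is *defined* at $\mu$ if $Q(\mu(\phi))\neq0$.

- It is *consistent* if it is defined at some $\mu\in\mathcal D$ with $S(\mu)^{-1}\in\mathbb P_G$, and $F(\mu(\phi))=S(\mu)^{-1}$ at every such $\mu$ where it is defined.
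- It is *positive* if $F(\mu(\phi))\succeq0$ at every $\mu\in\mathcal D$ where it is defined.

Let $m(G)$ be the least $m$ for which a consistent and positive closed-form estimator exists.

Consistency here is distribution-free Fisher consistency. For estimators that depend only on $S$, it is the same as Fisher consistency in the Gaussian model. An estimator that is positive semidefinite on every sample where it is defined is positive, since each $\mu\in\mathcal D$ is a limit of empirical distributions with the same support. The definition does not require the output to have the prescribed zeros, although all the estimators we construct have them.

## 3 A lower bound for closed-form graphical model estimators

### 3.1 Main result and methodology

**Theorem 1** (Near-optimality of CCA). *For every graph $G$ with $p$ vertices,*
$$\frac{c(G)}{4000\,(1+\log p)}\le m(G)\le c(G).$$

CCA gives the upper bound. The next lemma (proof in Supplemental Section A) shows that the lower bound is caused by positivity.

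**Lemma 1** (One extra average). *For every $G$ there is a linear functional $\ell$ on $\mathbb S$ and a consistent closed-form estimator, with values in $\mathbb S_G$, that uses only the diagonal of $S$, the entries of $S$ on $E$, and $\ell(S)$.*

The idea of the lower bound is as follows. A rational formula that recovers $K$ from $K^{-1}$ for $K\in\mathbb P_G$ must also do so for indefinite $K\in\mathbb S_G$. If it keeps too few averages, it cannot distinguish some such $K^{-1}$ from a true covariance matrix, and it returns an indefinite estimate. Step I turns this into a condition on sets of matrix positions. Step II builds a small decomposable cover from any set that meets the condition.

**Step I: From estimators to certifying sets.**

**Definition 2** (Certifying set). A *witness* is a pair $(K,N)\in\mathbb S_G\times\mathbb S$ such that $K$ is invertible, $K$ is not positive definite, and $K^{-1}+N\succ0$. A set $R$ of matrix positions *certifies* $G$ if there is no witness in which $N$ vanishes on $R$. Let $\kappa(G)$ be the least size of a certifying set.

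These sets determine $m(G)$ to within one (proof in Supplemental Section B). In particular, arbitrary statistics of the data offer essentially no saving over entries of $S$.

**Theorem 2** (Characterization). *For every graph $G$, $\ \kappa(G)\le m(G)\le\kappa(G)+1$.*

**Step II: From certifying sets to covers.** Say that $R$ *joins* $A$ and $B$ if $uv\in R$ for some $u\in A$ and $v\in B$, where $u=v$ is allowed. The following lemma is proved in Supplemental Section C.

**Lemma 2** (Four sets). *Let $R$ certify $G$.*

*(a) $R$ contains $E$ and all diagonal positions.*

*(b) If $A_1,\dots,A_4$ are connected and $A_i$ touches $A_{i+1}$ for every $i$ modulo $4$, then $R$ joins $A_1$ and $A_3$, or $R$ joins $A_2$ and $A_4$.*

Applying (b) to a chordless cycle shows that $m(G)=p+|E|$ only for decomposable $G$. However, a certifying set need not contain any decomposable cover (Example 4 below). We therefore use $R$ only to define a distance.

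Given weights $w:V\to\{1,2,\dots\}$, let $\operatorname{dist}(u,v)$ be the least total weight of the vertices on a path from $u$ to $v$ in $G$, endpoints included. It is infinite if there is no such path. Put $B(u,r)=\{v:\operatorname{dist}(u,v)\le r\}$. Call $w$ *separating* if, for all $u\in V$ and $r\ge1$, every subset of $\overline{B(u,r)}$ is halved by some set of at most $r$ vertices.

**Lemma 3.** *If $R$ certifies $G$, then the weights $w(v)=|\{u:uv\in R\}|$ are separating.*

**Lemma 4.** *If $w$ is separating, then $c(G)\le2000\,(1+\log p)\sum_v w(v)$.*

The proofs are in Supplemental Sections D and E. The weights in Lemma 3 sum to at most $2|R|$. Hence $c(G)\le4000(1+\log p)\,\kappa(G)$, and Theorem 1 follows from Theorem 2.

### 3.2 Computational aspects

For graphs with a spectral gap, a different witness removes the logarithm (proof in Supplemental Section F).

**Lemma 5** (Expanders). *Let $G$ be connected, with Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_p$. Then*
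$$m(G)\ge\tfrac12(\lambda_2/\lambda_p)^2p^2 .$$

Thus some sparse graphs require a constant fraction of all the entries of $S$. Khare et al. (2024, Lemma 4) bound the worst-case cost of CCA by $O(p^3)$. For bounded degree we can reach order $p^2$.

Let $\Gamma$ be the matrix whose $i$th row is supported on $\overline{\{i\}}$ and agrees there with row $i$ of the inverse of the principal submatrix of $S$ on $\overline{\{i\}}$. Put $M=(\Gamma+\Gamma^T)/2$. This is the familiar symmetrized local estimator (Wiesel and Hero, 2012), and it need not be positive definite. For $\tau>0$ and an integer $k\ge1$, define
$$\widehat\Omega=M+\tau\,\|MS-I\|_F^2\,\big\|(I-M/\tau)^k\big\|_F^2\;I. \tag{2}$$

An *arithmetic program* is a fixed sequence of additions, subtractions, multiplications and divisions, applied to real constants and entries of $S$. The next theorem is proved in Supplemental Section G.

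**Theorem 3** (Computational complexity for bounded degree).

*(a) The estimator (2) is consistent. It lies in $\mathbb P_G$ for every $S\succeq0$ at which $M$ is defined. If $G$ has maximum degree at most $d$, an arithmetic program computes it with $O_d(kp^2)$ operations, and hence with $O_d(p^2)$ when $k=1$.*

*(b) There is $\gamma>0$ such that, for all large even $p$, some $3$-regular graph on $p$ vertices has the following property. Every arithmetic program that computes a consistent and positive closed-form estimator with values in $\mathbb S_G$ uses at least $\gamma p^2$ operations.*

**Remark 1** (Statistical accuracy). Taking $k$ of order $\log p$ makes the correction in (2) negligible. Suppose that $d$ is fixed, the eigenvalues of $\Omega$ lie in a fixed interval $[\delta,1/\delta]$, the observations are i.i.d. and uniformly sub-Gaussian, and $\log p/n\to0$. Then
$$\epsilon=\max_{i,j}|S_{ij}-(\Omega^{-1})_{ij}|=O_P(\sqrt{\log p/n}).$$
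For small $\epsilon$, we have $\|M-\Omega\|_2=O(\epsilon)$, every entry of $MS-I$ is $O(\epsilon)$, and the spectrum of $M$ lies in $[\delta/2,2/\delta]$. With $\tau=2/\delta$ and $k\ge6\delta^{-2}\log p$, the correction is $O(p^3\epsilon^2e^{-k\delta^2/2})=O(\epsilon^2)$. Hence $\|\widehat\Omega-\Omega\|_2=O_P(\sqrt{\log p/n})$.

**Remark 2** (Scope). The lower bounds are about formulas. The rule that returns $M$ if $M\succ0$, and $I$ otherwise, reads only $O_d(p)$ entries. It escapes them by testing a $p\times p$ matrix for definiteness.

### 3.3 Examples and illustrations

Throughout Examples 1 and 2, $R$ is a certifying set, and Theorem 2 converts bounds on $|R|$ into bounds on $m(G)$.

*Example 1 (grids).* Consider the grid with $p=s^2$ vertices. For each $t=3^j$ with $3t\le s$, it contains at least $p/(36t^2)$ disjoint boxes of $3t\times3t$ vertices. In one box, choose a row from the top third, a row from the bottom third, a column from the left third and a column from the right third. Lemma 2(b) applies to these four sets.

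It follows that $R$ joins all $t^2$ such pairs of rows, or all $t^2$ such pairs of columns. In either case the box contains $t^2$ members of $R$ whose endpoints have $\ell_\infty$-distance strictly between $t$ and $3t$. These ranges are disjoint for different $j$, so
$$m(G)\ge p\lfloor\log_3s\rfloor/36 .$$

For the grid with $p=s^D$ vertices in fixed dimension $D\ge3$, choose independent uniform vertices $a_1,\dots,a_4$. Let $A_i$ be the path from $a_i$ to $a_{i+1}$ that corrects the coordinates one after another. A given vertex lies on $A_i$ with probability at most $Ds^{1-D}$, and opposite paths are independent. Lemma 2(b) and a union bound give $1\le4|R|D^2s^{2-2D}$. Thus $m(G)\ge p^{2-2/D}/(4D^2)$.

Nested dissection (George, 1973) matches both bounds up to constants. At each dyadic scale $t\le s$ it contributes $O(p/t)$ terms of size $O(t^{D-1})$ to (1).

Example 1 of Khare et al. (2024) describes the filled planar grid as having one diagonal per unit square. That graph is not decomposable once there is an interior vertex, whose six neighbors form a chordless cycle. The order $p\log p$ is known to be necessary for elimination (Hoffman, Martin and Rose, 1973). The bound above shows that it is necessary for every consistent and positive closed-form estimator.

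*Example 2 (complete multipartite graphs).* This family contains Examples 3, 4 and 5 of Khare et al. (2024). By Lemma 2(a), each position missing from $R$ is an off-diagonal pair inside one part. Missing pairs in two different parts would be the diagonals of a $4$-cycle, contrary to Lemma 2(b). So all missing pairs lie in one part. Conversely, making every part but one a clique gives a decomposable graph. If the largest part has $b$ vertices, then
$$m(G)=c(G)=\binom{p+1}2-\binom b2 .$$

*Example 3 (random regular graphs).* Fix $d\ge3$. With probability tending to one, all adjacency eigenvalues of a random $d$-regular graph except the largest have modulus at most $2\sqrt{d-1}+o(1)$ (Friedman, 2008). Lemma 5 then gives
$$m(G)\ge\left[\left(\frac{d-2\sqrt{d-1}}{d+2\sqrt{d-1}}\right)^2-o(1)\right]\frac{p^2}2 .$$
The squared ratio is positive and at least $1-8/\sqrt d$. For large $d$, the estimator must keep almost as many numbers as there are in the whole of $S$, although the model has only $O_d(p)$ parameters.

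*Example 4 (a certifying set that contains no cover).* Let $G$ be the cycle on $\mathbb Z_{12}$, and let $R$ consist of all positions except the pairs at distance two. Every decomposable cover has a simplicial vertex, whose two neighbors on the cycle are adjacent in the cover. So $R$ contains no cover.

Nevertheless, $R$ certifies $G$. Suppose that $(K,N)$ is a witness with $N$ vanishing on $R$. After a small perturbation, all principal submatrices of $K$ are invertible. Let $\nu\ge1$ be the number of negative eigenvalues of $K$. Let $\beta$ be the average number of negative eigenvalues of its twelve $2\times2$ submatrices on edges.

If $A$ is a rotation of $\{0,3,6,9\}$ or of $\{0,1,4,5,8,9\}$, then $N$ vanishes on $A\times A$, so $(K^{-1})_{AA}\succ0$. Inertia is additive under Schur complements, so the submatrix of $K$ on $V\setminus A$ has $\nu$ negative eigenvalues. This submatrix is block diagonal, with four edge blocks in the first case and three in the second. Averaging over rotations gives $\nu=4\beta=3\beta$, a contradiction.

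Table 1 summarizes the first three examples.

| Graph | Parameters | $m(G)$ and $c(G)$ |
|---|---|---|
| Planar grid | $\Theta(p)$ | $\Theta(p\log p)$ |
| Grid in fixed dimension $D\ge3$ | $\Theta(p)$ | $\Theta(p^{2-2/D})$ |
| Complete multipartite | $p+\lvert E\rvert$ | $\binom{p+1}2-\binom b2$ |
| Random $d$-regular, fixed $d\ge3$ | $\Theta(p)$ | $\Theta(p^2)$ |

*Table 1: Families on which optimally ordered CCA uses the fewest averages possible, exactly or up to a constant factor.*

## SUPPLEMENTAL MATERIALS

### Section A: Proof of Lemma 1

The field of real rational functions of $K\in\mathbb S_G$ has transcendence degree $p+|E|$ and is generated by the entries of $K^{-1}$. The map sending $K$ to the entries of $K^{-1}$ on the diagonal and on $E$ has derivative minus the identity at $K=I$. These $p+|E|$ entries are therefore algebraically independent, and the whole field is a finite extension of the subfield they generate.

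By the primitive element theorem, the extension is generated by one real linear combination $\ell(K^{-1})$ of the entries. Each entry of $K$ is then a polynomial in $\ell(K^{-1})$ with coefficients in the subfield. Taking a common denominator gives the estimator. $\square$

### Section B: Proof of Theorem 2

*Lower bound.* Let $(\phi,F)$ be consistent and positive, with $m$ averages. We first find a subspace $\mathcal N\subseteq\mathbb S$ of codimension at most $m$ such that no witness has $N\in\mathcal N$.

The set $\mathcal M=\{(S(\mu),\mu(\phi)):\mu\in\mathcal D\}$ is convex, and its projection to $\mathbb S$ is the positive definite cone. Its affine hull therefore has the form
$$\{(S,\;a+\Lambda S+z):S\in\mathbb S,\ z\in\mathcal Z\},$$
where $a\in\mathbb R^m$, the map $\Lambda:\mathbb S\to\mathbb R^m$ is linear, and $\mathcal Z$ is a subspace of $\mathbb R^m$. In the coordinates $(S,z)$, the relative interior of $\mathcal M$ is an open set $\mathcal O\subseteq\mathbb S\times\mathcal Z$. A linear map sends the relative interior of a convex set onto the relative interior of its image (Rockafellar, 1970, Theorem 6.6). Hence $\mathcal O$ also projects onto the positive definite cone. Put $\mathcal N=\ker\Lambda$.

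By consistency, the rational function $Q(a+\Lambda K^{-1}+z)$ of $(K,z)\in\mathbb S_G\times\mathcal Z$ is not identically zero. Consistency also gives
$$F(a+\Lambda K^{-1}+z)=K \tag{S.1}$$
on the nonempty open set where $K\in\mathbb P_G$, $(K^{-1},z)\in\mathcal O$ and the denominator is nonzero. Thus (S.1) is an identity of rational functions.

Suppose that $(K,N)$ is a witness with $N\in\mathcal N$. Choose $z$ with $(K^{-1}+N,z)\in\mathcal O$. These conditions are open in $(K,z)$, so we may assume that the denominator in (S.1) is nonzero. Some $\mu\in\mathcal D$ then has
$$\mu(\phi)=a+\Lambda(K^{-1}+N)+z=a+\Lambda K^{-1}+z .$$
At this $\mu$ the estimator returns $K$, which has a negative eigenvalue. This contradicts positivity.

Next we replace $\mathcal N$ by a coordinate subspace, using the standard degeneration to leading terms. Give position $ij$ the exponent $3^i+3^j$. Different positions have different exponents. The *leading position* of a nonzero matrix is its nonzero position of largest exponent. Gaussian elimination gives a basis $N_1,\dots,N_s$ of $\mathcal N$ with distinct leading positions. Let $R$ be the set of all other positions, so that $|R|=\operatorname{codim}\mathcal N\le m$.

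Let $D_t=\operatorname{diag}(t^{3^i})$. As $t\to\infty$, a suitable scalar multiple of $D_tN_lD_t$ tends to the coordinate matrix at the leading position of $N_l$. Hence every $N$ that vanishes on $R$ is a limit of matrices $D_tN^{(t)}D_t$ with $N^{(t)}\in\mathcal N$. If $(K,N)$ were a witness, then for large $t$
$$(D_tKD_t)^{-1}+N^{(t)}=D_t^{-1}\big(K^{-1}+D_tN^{(t)}D_t\big)D_t^{-1}\succ0 .$$
So $(D_tKD_t,N^{(t)})$ would be a witness, which we have excluded. Thus $R$ certifies $G$, and $\kappa(G)\le m$.

*Upper bound.* Let $R$ certify $G$. Let $\pi(S)$ consist of the entries of $S$ on $R$ together with $\ell(S)$. By Lemmas 1 and 2(a), there is a consistent rational map $F_0=P/Q$ of $x=\pi(S)$ with values in $\mathbb S_G$. Put
$$g=Q\det P,\qquad \rho(x)=\|\pi(F_0(x)^{-1})-x\|^2 .$$
Consider the semialgebraic set
$$\mathcal B=\{(x,y):\ x=\pi(S)\text{ for some }S\succeq0,\ \ yg(x)=1,\ \ F_0(x)\not\succ0\}.$$
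The image of the positive semidefinite cone is closed, because $\pi$ records the diagonal. Hence $\mathcal B$ is closed.

We claim that $\rho>0$ on $\mathcal B$. Otherwise, with $K=F_0(x)$ and $x=\pi(S)$, the matrix $N=S-K^{-1}$ vanishes on $R$. For small $\epsilon>0$ we have $(K-\epsilon I)^{-1}\succ K^{-1}$. Then $(K-\epsilon I,N)$ is a witness, which is impossible.

A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth (Bochnak, Coste and Roy, 1998, Proposition 2.6.2). So there are $C>0$ and an integer $e$ such that, on $\mathcal B$,
$$\frac{1+\|F_0(x)\|_F^2}{\rho(x)}\le\psi(x):=C\big(1+\|x\|^2+g(x)^{-2}\big)^e .$$
The map $F=F_0+\rho\psi I$ is rational, with a power of $g$ as denominator. It lies in $\mathbb P_G$ whenever $S\succeq0$ and $g\ne0$. If $S^{-1}\in\mathbb P_G$ and $Q\neq0$, then $g\neq0$ and $\rho=0$, so $F=S^{-1}$. Thus $F$ is consistent and positive, with $|R|+1$ averages. $\square$

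### Section C: Proof of Lemma 2

(a) If $ii\notin R$, take $K^{-1}=I-2e_ie_i^T$. If $ij\in E\setminus R$, take $K^{-1}=I+2e_ie_j^T+2e_je_i^T$. In both cases $K\in\mathbb S_G$, and $(K,I-K^{-1})$ is a witness whose second matrix vanishes on $R$.

(b) Take a counterexample that minimizes $\sum_i|A_i|$. By (a), opposite sets do not touch. By minimality, $A_i$ is a shortest path within itself from a vertex touching $A_{i-1}$ to a vertex touching $A_{i+1}$. In particular, only its first vertex touches $A_{i-1}$.

Suppose that $v\in A_i\cap A_{i-1}$. Then $v$ is that first vertex. If $A_i=\{v\}$, then $A_{i-1}$ touches $A_{i+1}$. Otherwise the second vertex of $A_i$ touches $A_{i-1}$. Both are impossible. So the four sets are disjoint, and consecutive ones are linked by an edge.

Let $K_0$ and $N_0$ be the $4\times4$ circulant matrices with first rows $(1,2,0,2)$ and $(0,0,\frac12,0)$. In a common eigenbasis, their eigenvalues are $(5,1,-3,1)$ and $(\frac12,-\frac12,\frac12,-\frac12)$. Thus $K_0$ is indefinite, while $K_0^{-1}+N_0$ has the positive eigenvalues $(\frac7{10},\frac12,\frac16,\frac12)$.

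Let $H$ be the $p\times4$ matrix whose columns are the indicators of the $A_i$. Choose $K'\in\mathbb S_G$ with $H^TK'H=K_0$, by placing a $1$ at one diagonal position in each set and a $2$ on one edge between each pair of consecutive sets. Let $\Delta\in\mathbb S_G$ be the matrix of the quadratic form
$$\sum_{i=1}^4\ \sum_{uv\in E,\ u,v\in A_i}(x_u-x_v)^2+\sum_{v\notin A_1\cup\dots\cup A_4}x_v^2 .$$
Its kernel is the range of $H$. Let the columns of $H_\perp$ form a basis of the orthogonal complement, so that $\Delta_0=H_\perp^T\Delta H_\perp\succ0$.

Put $K_t=K'+t^2\Delta$ and $T_t=[H,\ H_\perp/t]$. Then $T_t^TK_tT_t\to K_0\oplus\Delta_0$ as $t\to\infty$, so $K_t$ is invertible and indefinite for large $t$. The matrix $N=HN_0H^T$ is supported on pairs from opposite sets, and hence vanishes on $R$. Finally,
$$T_t^{-1}(K_t^{-1}+N)T_t^{-T}\ \longrightarrow\ (K_0^{-1}+N_0)\oplus\Delta_0^{-1}\succ0 .$$
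Thus $(K_t,N)$ is a witness for large $t$, a contradiction. $\square$

### Section D: Proof of Lemma 3

The separator will be the neighborhood of a path, as in the path argument of Gyárfás (1987). Here the path lies in $G$ and its neighborhood is taken in $R$.

Lemma 2(a) gives $w\ge1$. Let $T\subseteq\overline{B(u,r)}$ be nonempty. For each $y\in T$, choose a path $\Pi_y$ that starts at $u$, has weight at most $r$, and touches $\{y\}$. Let $Z_y$ be the set of vertices that $R$ joins to $\Pi_y$. Then $|Z_y|\le r$.

Suppose that no $Z_y$ halves $T$. Then each $G-Z_y$ has a component $C_y$ containing more than half of $T$. The set $\{(y,y')\in T^2:y'\in C_y\}$ has more than $|T|^2/2$ elements, so it meets its transpose. Choose $y,y'$ with $y'\in C_y$ and $y\in C_{y'}$.

The connected sets $\Pi_y,\ \Pi_{y'},\ C_y,\ C_{y'}$ touch in this cyclic order:

- The two paths share $u$.
- The path $\Pi_{y'}$ touches $y'\in C_y$.
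- The two components intersect, since each contains more than half of $T$.
- The vertex $y\in C_{y'}$ touches $\Pi_y$.

By construction, $R$ joins neither $\Pi_y$ and $C_y$ nor $\Pi_{y'}$ and $C_{y'}$. This contradicts Lemma 2(b). $\square$

### Section E: Proof of Lemma 4

The weights play the role of a spreading metric in the sense of Even et al. (2000). We need three lemmas, each adapted from a known technique. Lemma S.1 is a vertex version of the random partition of Calinescu, Karloff and Rabani (2005), summed over scales as in Fakcharoenphol, Rao and Talwar (2004). Lemma S.2 is a variant of well-linked decomposition (Chekuri, Khanna and Shepherd, 2005). Lemma S.3 uses the separator recursion of Robertson and Seymour (1995).

Put $W=\sum_vw(v)$ and $r_j=4^j$. Fix $J$ with $r_J\ge4W$.

**Lemma S.1.** *There are sets $X_0=V,\ X_1,\dots,X_J=\emptyset$ such that each component of $G-X_j$ lies in a ball of radius $r_j$, and*
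$$\sum_jr_j|X_j|\le\tfrac43W(1+\log p).$$

*Proof.* Order $V$ uniformly at random. Independently, choose each $\theta_j$ uniformly in $(r_j/4,r_j)$. At level $j$, say that $u$ *reaches* $v$ if $\operatorname{dist}(u,v)-w(v)\le\theta_j$. Every vertex reaches itself. The *center* of $v$ is the first vertex $u$ in the random order that reaches $v$. Put $v$ in $X_j$ if its center $u$ has $\operatorname{dist}(u,v)>\theta_j$. Since $\theta_0<1$ and $\theta_J>W$, we have $X_0=V$ and $X_J=\emptyset$.

If $v,v'\notin X_j$ are adjacent, then the center of each reaches the other, so their centers coincide. Thus each component of $G-X_j$ lies in a ball of radius $r_j$.

Fix $v$, and sort the vertices of its component as $u_1,u_2,\dots$ by increasing $\operatorname{dist}(u_i,v)$. Let
$$I_i=[\operatorname{dist}(u_i,v)-w(v),\ \operatorname{dist}(u_i,v)).$$
Suppose that $v\in X_j$ has center $u_i$. Then $\theta_j\in I_i$. Moreover, all of $u_1,\dots,u_i$ reach $v$, so $u_i$ is the first of them in the random order. Hence
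$$r_j\Pr(v\in X_j)\le\frac43\sum_i\frac{|I_i\cap(r_j/4,r_j)|}{i}.$$
The intervals $(r_j/4,r_j)$ are disjoint and $|I_i|=w(v)$. Summing over $j$ and $v$ proves the bound in expectation, so some outcome satisfies it. $\square$

**Lemma S.2.** *Let $X\subseteq V$ and $k\ge1$. Suppose that, for each component $U$ of $G-X$, every subset of $\overline U$ is halved by at most $k$ vertices. Then there is $X'\supseteq X$ with $|X'|\le\frac32|X|$ such that each component $U$ of $G-X'$ has $|\partial U|\le12k$.*

*Proof.* We maintain a set $X'$ and a family of *parts* covering $V$. Every edge lies within some part, and every vertex belonging to two parts lies in $X'$. Initially $X'=X$ and the only part is $V$.

Suppose that a component $U$ of $G-X'$ has a boundary $T=\partial U$ with $|T|>12k$. Each vertex of $U$ belongs to just one part, so $\overline U$ lies in a single part $V_i$. Since $U$ lies in a component of $G-X$, some $Z$ with $|Z|\le k$ halves $T$.

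Group the components of $G-Z$ into two sets $A$ and $A'$, each containing at most $2|T|/3$ vertices of $T$. To do so, let $A$ be one component containing at least $|T|/3$ of them, if there is such a component. Otherwise, add components to $A$ until that number is reached or none is left.

Replace $V_i$ by the two parts $V_i\cap(A\cup Z)$ and $V_i\cap(A'\cup Z)$, and add $Z\cap V_i$ to $X'$. The required properties persist. Each new part contains at least $|T|/3>4k$ vertices of $X'$. The sum of $|V_l\cap X'|$ over all parts $V_l$ grows by at most $2k$, since vertices new to $X'$ belong to no other part.

After $s\ge1$ splits we therefore have $4k(s+1)\le|X|+2ks$, and so $ks\le|X|/2$. The process stops, with $|X'|\le|X|+ks\le\frac32|X|$. $\square$

**Lemma S.3.** *Let $G'$ be a connected graph in which every vertex set is halved by at most $k\ge1$ vertices, and let $X\subseteq V(G')$. There is a list of at most $\frac32|X|$ distinct vertices that contains $X$ and has the following property. After any initial segment of the list is deleted, every component has at most $12k$ neighbors in $G'$.*

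*Proof.* All boundaries are taken in $G'$. We recursively process components $U$ of the unlisted vertices that satisfy $|\partial U|\le4k$, starting from $U=V(G')$.

If $|X\cap U|\le8k$, append $X\cap U$ to the list and finish with $U$. Otherwise *split* $U$ as follows. Choose $Z_1$ halving $\partial U$ and $Z_2$ halving $X\cap U$, each of size at most $k$. Append $(Z_1\cup Z_2)\cap U$, and process each remaining component $U'$ of $U$.

The vertices of $\partial U'\setminus(Z_1\cup Z_2)$ belong to $\partial U$ and to one component of $G'-Z_1$. There are at most $2k$ of them, so $|\partial U'|\le4k$. Also $|X\cap U'|\le|X\cap U|/2$, so the recursion ends. Each step appends at most $8k$ vertices inside a component with at most $4k$ neighbors. Hence no boundary ever exceeds $12k$.

For $i\ge0$, the split sets with $2^i\cdot8k<|X\cap U|\le2^{i+1}\cdot8k$ cannot be nested, so they are disjoint. The number of splits is thus at most
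$$\sum_{i\ge0}\frac{|X|}{2^i\cdot8k}=\frac{|X|}{4k}.$$
Each split appends at most $2k$ vertices, and all other listed vertices lie in $X$. $\square$

*Proof of Lemma 4.* We list the vertices in reverse elimination order, in rounds $j=J-1,\dots,0$. Let $L_j$ be the set listed by the end of round $j$, with $L_J=\emptyset$. We maintain that
$$X_j\subseteq L_j,\qquad|\partial U|\le60r_j\ \text{ for every component }U\text{ of }G-L_j. \tag{S.2}$$
This holds for $j=J$.

In round $j$, apply Lemma S.2 to $L_{j+1}\cup X_j$ with $k=r_j$, obtaining a set $X'$. Its hypothesis holds by Lemma S.1, because $w$ is separating.

Next, each component $U$ of $G-L_{j+1}$ lies in a ball of radius $r_{j+1}$. Every subset of $U$ is therefore halved by at most $r_{j+1}$ vertices in $G$, and hence also in the induced subgraph $G[U]$. Apply Lemma S.3 to $G[U]$ and $X'\cap U$ with $k=r_{j+1}$, and append the resulting lists one after another. This defines $L_j\supseteq X'$, with
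$$|L_j|\le\tfrac32|X'|\le\tfrac94\big(|L_{j+1}|+|X_j|\big). \tag{S.3}$$

A component of $G-L_j$ lies in a component of $G-X'$, so it has at most $12r_j$ neighbors in $X'$. Its other neighbors lie in the component $U$ of $G-L_{j+1}$ that contains it. By Lemma S.3, they number at most $12r_{j+1}=48r_j$. This proves (S.2). In particular, $L_0=V$.

When a vertex is listed in round $j$, its component has at most $60r_{j+1}$ neighbors outside the enclosing $U$ and at most $12r_{j+1}$ inside. The total is at most $288r_j$. By (1),
$$c(G)\le289\sum_jr_j|L_j| .$$
Multiplying (S.3) by $r_j$ and summing gives
$$\sum_jr_j|L_j|\le\frac9{16}\sum_jr_j|L_j|+\frac94\sum_jr_j|X_j| .$$
With Lemma S.1, we conclude that
$$c(G)\le289\cdot\frac{36}7\cdot\frac43\,W(1+\log p)\le2000\,W(1+\log p).\qquad\square$$

### Section F: Proof of Lemma 5

Let $R$ certify $G$, and let $A_R$ be its symmetric indicator matrix. Let $\Delta$ be the Laplacian of $G$ and $\mathbf 1$ the all-ones vector. Fix $0<\theta<\lambda_2$, and put
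$$K=\Delta-\theta I,\qquad a=\frac1{\lambda_p-\theta},\qquad b=a+\frac1\theta .$$
The matrix $K\in\mathbb S_G$ is invertible and indefinite, and $K^{-1}\succeq aI-b\,\mathbf 1\mathbf 1^T/p$. The matrix $N=b(\mathbf 1\mathbf 1^T-A_R)/p$ vanishes on $R$, and
$$K^{-1}+N\succeq aI-bA_R/p .$$
Since $(K,N)$ is not a witness, $\lambda_{\max}(A_R)\ge pa/b=p\theta/\lambda_p$. Therefore $2|R|\ge\|A_R\|_F^2\ge p^2\theta^2/\lambda_p^2$. Let $\theta\uparrow\lambda_2$ and apply Theorem 2. $\square$

### Section G: Proof of Theorem 3

(a) Suppose that $S=\Omega^{-1}$ with $\Omega\in\mathbb P_G$. Restricting row $i$ of $\Omega S=I$ to $\overline{\{i\}}$ shows that $\Gamma=M=\Omega$. The correction in (2) then vanishes, which proves consistency.

Now let $S\succeq0$. Clearly $\widehat\Omega\in\mathbb S_G$, and $\widehat\Omega\succ0$ if $M\succ0$. Otherwise, let $\lambda\le0$ be the least eigenvalue of $M$, with unit eigenvector $v$. Then
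$$v^T(MS-I)v=\lambda\,v^TSv-1\le-1,$$
so $\|MS-I\|_F\ge1$. Also
$$\tau\|(I-M/\tau)^k\|_F^2\ge\tau(1-\lambda/\tau)^{2k}\ge\tau-\lambda .$$
Hence $\widehat\Omega\succeq\tau I$.

Computing $M$ takes $O_d(p)$ operations. The remaining work is at most $k+1$ products of a matrix having at most $d+1$ nonzero entries per row with a $p\times p$ matrix, followed by two sums of squares. The total is $O_d(kp^2)$.

(b) A program with $T$ binary operations and $p+|E|$ outputs reads at most $2T+p+|E|$ entries of $S$. Each entry is a sample average, so $2T+p+|E|\ge m(G)$. Example 3 with $d=3$ supplies graphs with $|E|=3p/2$ and $m(G)$ at least a constant multiple of $p^2$. $\square$
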